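# A Short Primal Analysis of Regularization with Look-Ahead for Service Placement in MEC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Wang, Zhou and Li place services in a mobile edge computing (MEC) network by running a regularized look-ahead algorithm, ORA, and rounding its output. They state a competitive ratio $r_1$ for ORA when the look-ahead is at least $\lceil r\rceil$, where $r$ is the largest ratio of placement price to storage price. They also state an overall ratio $r_1(2+\lceil r\rceil)$ after rounding. We replace their primal-dual analysis by a short exchange argument. The overall ratio holds for all parameters and improves to $1+r$. As in the original, it bounds the expected cost with the fractional routing retained, and does not assert feasibility after rounding. The ratio $r_1$ holds with its exact constant when the regularization parameter is below an explicit threshold set by the prices, and with one extra term otherwise. A counterexample shows that the unrestricted statement about $r_1$ is false.

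## I. Introduction

### A. Background and Motivations

An MEC operator pays to install services at small-cell base stations (SBSs), to keep them there, and to route requests to them. Installation costs tie consecutive decisions together, so a short forecast of demand is valuable.

Su et al. [1] use a forecast of $L$ slots in their algorithm ORA. Let $M$ be the number of SBSs, $K$ the number of services, and $\varepsilon>0$ the regularization parameter. Let $l_{m,k}>0$ and $b_{m,k}>0$ be the storage and placement prices, and put

$$\delta=\frac{\varepsilon}{MK},\qquad \eta=\ln\Big(1+\frac1\delta\Big),\qquad \gamma=\eta(1+\delta),\qquad r=\max_{m,k}\frac{b_{m,k}}{l_{m,k}}.$$

Theorem 1 of [1] states that, for $\lceil r\rceil<L+1$, ORA has competitive ratio

$$r_1=1+\frac{3\gamma\lceil r\rceil}{L+1}.$$

The final result of [1] is the ratio $r_1r_2$ after rounding, where $r_2=2+\lceil r\rceil$. The proof constructs a dual solution from the Karush-Kuhn-Tucker conditions, bounds three families of tail terms by cases, and compares online and offline duals over intervals. This leaves two questions.

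*Can these ratios be obtained directly from the optimality of each look-ahead step?*

*Do they hold for all prices and capacities that the model allows?*

### B. Methodology and Contributions

- *Exchange argument.* Each version of ORA exactly minimizes a modified cost over the whole horizon. We compare it with a schedule that follows the offline optimum for a few slots. No dual program or constraint multiplier is needed.

- *Ratio of ORA.* For $\lceil r\rceil<L+1$, Theorem 1 gives exactly the ratio $r_1$ provided that
$$\frac{\varepsilon}{MK}\sum_{m,k}b_{m,k}\le 3\sum_k\min_m b_{m,k}.\tag{1}$$
The operator can always arrange this, since $\varepsilon\le 3Kb_{\min}/b_{\max}$ suffices. In the default experiment of [1], every $\varepsilon\le150$ qualifies, and the value used is $0.3$. Without (1), we obtain the same formula with $\gamma+r$ in place of $\gamma$.

- *Overall ratio.* Theorem 2 proves the final cost bound of [1] for every $L$ and $\varepsilon$, with $1+r$ in place of $r_1r_2$. The cost is measured as in [1], with the fractional routing retained.

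- *Counterexample.* We do not prove the ratio $r_1$ without restriction, because that statement is false. For every $\varepsilon>0$, Theorem 3 gives instances on which $r_1=O(\ln r)$ but ORA has ratio $\Omega(r/\ln^2 r)$.

## II. Literature Review

Lin et al. [3] introduce averaging fixed horizon control, which averages $L+1$ staggered look-ahead schedules. They analyze it by splicing the offline optimum into each schedule. Buchbinder et al. [4] use a shifted entropy regularizer for online covering with movement costs. The logarithmic estimates we use are standard in that line of work.

Shi et al. [2] combine the two methods for covering problems, and theirs is the closest earlier analysis. Su et al. [1] carry that algorithm and its primal-dual proof over to the capacitated MEC model, and add the dependent rounding of Gandhi et al. [7]. Our boundary prices and our use of intervals of length $\lceil r\rceil$ come from [1], [2]. Lemma 1 is the primal counterpart of their dual feasibility argument. Our counterexample relies on storage capacities and does not contradict the covering result of [2].

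Bubeck et al. [5] and Coester and Lee [6] show that entropic algorithms for metrical task systems are 1-competitive in service cost. Lemma 4 establishes the same phenomenon for ORA.

Our contribution is to apply the splicing of [3] to the modified cost, on a short interval that straddles two episodes. This single comparison replaces both the tail-term analysis and the comparison of duals. The proofs below use no result from the cited papers.

## III. System Model and Problem Definition

### A. The MEC network

We use the model of [1]. SBS $m$ has storage capacity $R_m$ and bandwidth $B_m$. Service $k$ has size $\rho_k$ and uses bandwidth $c_k$ per request. In slot $t\in\{1,\dots,T\}$, user $n$ issues $\lambda_{n,k}(t)\ge0$ requests for service $k$.

A placement $x_{m,k}(t)\in[0,1]$ and a routing $y_{m,n,k}(t)\in[0,1]$ are feasible if, for all indices,

$$y_{m,n,k}(t)\le x_{m,k}(t),\qquad \sum_m y_{m,n,k}(t)\ge1,\tag{2a}$$

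$$\sum_k\rho_kx_{m,k}(t)\le R_m,\qquad \sum_{n,k}c_k\lambda_{n,k}(t)y_{m,n,k}(t)\le B_m.\tag{2b}$$

A *schedule* is a feasible placement and routing for every slot, and we name it by its placement. The constraints are convex and involve one slot at a time. Schedules can therefore be averaged, and spliced in time.

### B. Cost Structure

Vectors are indexed by the *entries* $(m,k)$. A dot denotes the inner product, and all other operations act entrywise. With routing prices $d_{m,n}>0$, a schedule $x$ pays in slot $t$

$$h_t(x)=l\cdot x(t)+\sum_{m,n,k}d_{m,n}\lambda_{n,k}(t)y_{m,n,k}(t),\qquad \sigma_t(x)=b\cdot[x(t)-x(t-1)]^+.$$

The first is the storage and service cost, and the second is the placement cost. Outside $[1,T]$ we set $x(t)=0$ and $h_t=0$. The total cost and the cost inside an interval are

$$C(x)=\sum_t\big(h_t(x)+\sigma_t(x)\big),\qquad C_{[t_1,t_2]}(x)=\sum_{t=t_1}^{t_2}h_t(x)+\sum_{t=t_1+1}^{t_2}\sigma_t(x).$$

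### C. Problem definition

We assume that a schedule exists. Let $x^*$ minimize $C$, and write $P^{opt}=C(x^*)$. The optimum $Cost^{opt}$ over integral placements is at least $P^{opt}$. Our upper bounds are proved against $P^{opt}$ and our lower bound against $Cost^{opt}$, so each holds for both benchmarks.

### D. Basic idea

Between two episodes, ORA in effect replaces the placement cost by a linear charge. Under these charges its decisions are optimal in hindsight. It remains to bound the difference between the true and linear charges, which we do by the cost of $x^*$ in nearby slots.

## IV. Online Regularization with Look-Ahead Algorithm

### A. Algorithm Design

For $p\in[0,1]$, define

$$g(p)=\frac1\eta\ln\frac{1+\delta}{p+\delta},\qquad G(p)=\int_0^p g(v)\,dv.$$

The function $g$ decreases from $g(0)=1$ to $g(1)=0$, so $G$ is concave and nonnegative.

ORA runs versions $\pi=0,\dots,L$. The *boundaries* of version $\pi$ are the slots $s\in\{2,\dots,T\}$ with $s\equiv\pi\pmod{L+1}$. An *episode* starts at slot 1 and at each boundary. On episode $[s,e]$, the version extends its schedule $x=x^{(\pi)}$ by any feasible minimizer $u$ of

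$$\beta_s\cdot u(s)+C_{[s,e]}(u)-b\cdot G(u(e)),\qquad\text{where }\beta_s=b\,g(x(s-1)).\tag{3}$$

The last term is dropped when $e=T$. Up to an additive constant, (3) is objective (6) of [1]. Since $\beta_1=b$, the first episode pays its true initial placement cost.

ORA outputs the average $x^{ORA}$ of the $L+1$ schedules, at cost $C^{ORA}=C(x^{ORA})$.

### B. Competitive Analysis

Write $w=\lceil r\rceil$, so that $b\le wl$.

***(1) Pricing the boundaries.*** Fix a version with schedule $x$. For any schedule $u$, define the *charges*

$$\hat\sigma_t(u)=\begin{cases}\beta_t\cdot\big(u(t)-u(t-1)\big)&\text{if $t$ is a boundary},\\ \sigma_t(u)&\text{otherwise.}\end{cases}$$

The prices $\beta_t$ are those produced by $x$ and do not depend on $u$. Let $\hat C$ be $C$ with $\hat\sigma$ in place of $\sigma$. Since $0\le\beta_t\le b$, we have $\hat\sigma_t\le\sigma_t$. Setting $\beta_{T+1}=0$ and grouping by episodes gives

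$$\hat C(u)=\sum_{[s,e]}\Big(\beta_s\cdot u(s)+C_{[s,e]}(u)-\beta_{e+1}\cdot u(e)\Big).\tag{4}$$

**Lemma 1.** Every schedule $u$ satisfies $\hat C(x)\le\hat C(u)$. In particular, $\hat C(x)\le P^{opt}$.

*Proof.* Consider an episode with $e<T$. Let $\Phi$ be the sum of the first two terms of (3), which is convex. Comparing $x$ with $x+\tau(u-x)$ for $0<\tau\le1$ gives

$$0\le\tau\big(\Phi(u)-\Phi(x)\big)-b\cdot\Big(G\big(x(e)+\tau(u(e)-x(e))\big)-G(x(e))\Big).$$

Divide by $\tau$ and let $\tau\to0$. As $b\,g(x(e))=\beta_{e+1}$, the schedule $x$ minimizes this episode's term in (4). For $e=T$, that term is (3) itself. Summing over episodes proves the first claim, and $u=x^*$ gives the second. ∎

***(2) Splicing in the offline optimum.***

**Lemma 2.** Every schedule $u$ and integer $t$ satisfy $b\cdot u(t)\le C_{[t-w+1,t]}(u)$. More precisely, $b_{m,k}u_{m,k}(t)$ is at most the storage and placement cost of entry $(m,k)$ inside that interval.

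*Proof.* The final value of an entry is at most its minimum over the interval plus its increases inside the interval. Multiply by $b_{m,k}$. The increases give the placement cost. Since $b_{m,k}\le wl_{m,k}$, the minimum is covered by the storage cost of the $w$ slots. ∎

Each $s\in\{2,\dots,T\}$ is a boundary of exactly one version. With $x$ denoting that version, put $p_s=x(s-1)$, $q_s=x(s)$ and

$$Q_s=b\cdot p_s+\hat\sigma_s(x)=(b-\beta_s)\cdot p_s+\beta_s\cdot q_s\ge0.$$

**Lemma 3.** If $w\le L$, then

$$\sum_sQ_s\le3wP^{opt}\qquad\text{and}\qquad\sum_s l\cdot p_s\le(3w+1)P^{opt}.$$

*Proof.* Let $t_2=s+w-1$ and $t_1\in\{s-w,\ s-w-1\}$. Replace $x$ by $x^*$ on $[t_1,t_2]$. The increment $x(t)-x(t-1)$ grows by at most $x^*(t_1)$ at $t=t_1$, and by at most $x(t_2)$ at $t=t_2+1$. Every charge is nondecreasing in the increment, with slopes at most $b$. Lemma 1 therefore gives

$$\hat C_{[t_1,t_2]}(x)\le C_{[t_1,t_2]}(x^*)+b\cdot x^*(t_1)+b\cdot x(t_2).$$

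Since $w\le L$, the only boundary of this version in $[t_1+1,t_2]$ is $s$. The left side thus equals $C_{[t_1,s-1]}(x)+\hat\sigma_s(x)+C_{[s,t_2]}(x)$, and its last term is at least $b\cdot x(t_2)$ by Lemma 2. Hence

$$C_{[t_1,s-1]}(x)+\hat\sigma_s(x)\le C_{[t_1,t_2]}(x^*)+w\,h_{t_1}(x^*).\tag{5}$$

Take $t_1=s-w$. By Lemma 2, the left side of (5) is at least $Q_s$. Each slot lies in at most $2w$ of the intervals, so summing over $s$ gives the first bound.

Now take $t_1=s-w-1$. By Lemma 2 at slot $s-2$, the left side is at least

$$b\cdot x(s-2)+\sigma_{s-1}(x)+h_{s-1}(x)+\hat\sigma_s(x)\ge Q_s+l\cdot p_s\ge l\cdot p_s.$$

Each slot lies in at most $2w+1$ intervals, which gives the second bound. ∎

***(3) Obtaining the competitive ratio.***

**Theorem 1.** Let $\lceil r\rceil<L+1$.

(i) If $\varepsilon$ satisfies (1), then $C^{ORA}\le r_1P^{opt}$.

(ii) For every $\varepsilon>0$, $\;C^{ORA}\le\Big(1+\dfrac{3(\gamma+r)\lceil r\rceil}{L+1}\Big)P^{opt}$.

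*Proof.* At boundary $s$, the true cost exceeds the charge by

$$E_s=\sigma_s(x)-\hat\sigma_s(x)=b\cdot[q_s-p_s]^++b\cdot p_s-Q_s.$$

Convexity of $C$ and Lemma 1 give

$$C^{ORA}\le\frac1{L+1}\sum_\pi C(x^{(\pi)})\le P^{opt}+\frac1{L+1}\sum_sE_s.\tag{6}$$

For $p\in[0,1]$, the inequality $\ln v\ge1-1/v$ yields

$$\gamma g(p)\ge1-p,\qquad \eta\big(1-g(p)\big)=\ln\frac{p+\delta}{\delta}\ge\frac p{p+\delta}.\tag{7}$$

Taking $p=0$ shows that $\gamma\ge1$. For $p,q\in[0,1]$ we also have $[q-p]^+\le(1-p)q$ and $p-\delta\le p^2/(p+\delta)$. Together with (7) and $\eta\le\gamma$, these give

$$b\cdot[q_s-p_s]^+\le\gamma\,\beta_s\cdot q_s,\qquad b\cdot p_s\le\gamma\,(b-\beta_s)\cdot p_s+\delta\|b\|_1.\tag{8}$$

(i) By (8), $E_s\le(\gamma-1)Q_s+\delta\|b\|_1$. Constraint (2a) forces $\sum_mx^*_{m,k}(t)\ge1$, so (1) implies

$$T\delta\|b\|_1\le3T\sum_k\min_mb_{m,k}\le3\sum_tb\cdot x^*(t)\le3wP^{opt}.$$

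Lemma 3 now gives $\sum_sE_s\le3w\gamma P^{opt}$, and (6) proves the claim.

(ii) Use $b\cdot p_s\le r\,l\cdot p_s$ in place of the second inequality in (8). Then $E_s\le(\gamma-1)Q_s+r\,l\cdot p_s$. By Lemma 3,

$$\sum_sE_s\le\big(3w(\gamma-1)+r(3w+1)\big)P^{opt}\le3w(\gamma+r)P^{opt},$$

and (6) applies again. ∎

## V. Online Dependent Rounding Algorithm

### A. Algorithm design

The procedure RDSP of [1] rounds $x^{ORA}(t)$ to an integral vector $\bar x(t)$. Each step splits a cycle or path of fractional entries into two matchings and moves them in opposite directions. The first matching moves by $+\xi$ with probability $\omega/(\xi+\omega)$ and by $-\omega$ otherwise. Here $\xi$ and $\omega$ are the largest steps that keep all entries in $[0,1]$. Every step has mean zero and makes an entry integral, so $\mathbb E[\bar x(t)]=x^{ORA}(t)$.

As in [1], $C^{RDSP}$ is the cost of $\bar x$ together with the routing of ORA. We bound this quantity and do not claim that the rounded pair satisfies (2a) and (2b). No rounding can always do so: three services of size 2 fit fractionally into two SBSs of capacity 3, but not integrally.

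### B. Algorithm Analysis

From Section IV-B, this analysis needs only Lemma 1.

**Lemma 4.** For each version $x$, the charges of any one entry have a nonnegative sum over time. Consequently $\sum_th_t(x)\le P^{opt}$.

*Proof.* Concavity of $G$ and $0\le g\le1$ give

$$G(q)-G(p)\le g(p)(q-p)\le[q-p]^+.$$

Each charge of entry $(m,k)$, of either kind, is therefore at least the change in $b_{m,k}G(x_{m,k}(t))$. These changes sum to $b_{m,k}G(x_{m,k}(T))\ge0$ over $t=1,\dots,T$. Hence $\sum_th_t(x)\le\hat C(x)\le P^{opt}$. ∎

**Theorem 2.** For every $L\ge0$ and $\varepsilon>0$, the rounded placement with the routing of ORA satisfies

$$\mathbb E[C^{RDSP}]\le(1+r)P^{opt}\le r_1r_2\,Cost^{opt}.$$

*Proof.* We have $\sigma_t(\bar x)\le b\cdot\bar x(t)\le r\,h_t(\bar x)$. Since $h_t$ is linear and rounding preserves expectations, Lemma 4 gives

$$\mathbb E[C^{RDSP}]\le(1+r)\sum_th_t(x^{ORA})=\frac{1+r}{L+1}\sum_\pi\sum_th_t(x^{(\pi)})\le(1+r)P^{opt}.$$

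Finally, $r_1\ge1$ and $r_2\ge1+r$. ∎

## VI. A Counterexample to the Unrestricted Ratio

By (4), a very small amount of a service installed in the last slot of an episode is refunded almost in full. Storage capacities can lead every version to keep making such purchases at a very expensive SBS.

**Theorem 3.** For every $\varepsilon>0$ and every integer $r\ge1$, there are instances with price ratio $r$, $L=r$, $K=2$, $M=2(r+1)$ and arbitrarily large $T$ on which

$$C^{ORA}\ge\frac{r}{288\,\eta^2(1+\varepsilon)^2}\,Cost^{opt}.$$

*Proof.* See Appendix A. ∎

These instances satisfy $\lceil r\rceil<L+1$ and have $\eta=\ln(1+4(r+1)/\varepsilon)$. For fixed $\varepsilon$, the ratio of ORA is thus $\Omega(r/\ln^2r)$, whereas $r_1\le1+3\eta(1+\varepsilon)=O(\ln r)$.

Theorem 1 of [1] therefore fails for large $r$, even if its factor $1+\varepsilon/(MK)$ is read as $1+\varepsilon$. Its proof has a gap in Appendix C of [1], where the multipliers of a single entry are replaced by the dual value of the whole slot. The instances also show that, for fixed $\varepsilon$ and $L=r$, Theorem 1(ii) is tight up to a factor $O(\ln^2r)$.

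## VII. Conclusion

Each version of ORA is an offline optimum for its own boundary prices. A telescoping sum then gives the overall cost bound of [1] with the better ratio $1+r$. For $\lceil r\rceil<L+1$, a splice around each boundary gives the ratio $r_1$ under condition (1), and a corrected ratio for every $\varepsilon$. Condition (1) cannot simply be dropped, although we have not shown that it is the weakest sufficient condition.

## Appendix A: Proof of Theorem 3

**The instance.** Let $J=r+1=L+1$ and $T=\nu J$, where $\nu$ is a large integer. Put

$$\mu=\frac1{\eta(1+\varepsilon)},\qquad \kappa=\frac{r\mu}6,\qquad \zeta=\frac\kappa J,\qquad \theta=\frac{\eta\delta}r.$$

Since $\mu\le1/\gamma\le1$ and $\eta\delta<1$, both $\zeta$ and $\theta$ are less than 1.

For each residue $j$ modulo $J$ there are a user $j$, an SBS $A_j$ with storage capacity 1, and an SBS $Z_j$ with storage capacity $\theta$. The two services have sizes $\rho_1=\theta$ and $\rho_2=1$. The prices are as follows, and the largest ratio $b/l$ is $r$.

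| Entry | Storage price $l$ | Placement price $b$ |
|---|---|---|
| $(A_j,1)$ | $1$ | $r$ |
| $(A_j,2)$ | $1$ | $\zeta$ |
| $(Z_j,1)$ | $1+r$ | $\zeta$ |
| $(Z_j,2)$ | $1+\kappa/\theta$ | $r\kappa/\theta$ |

Set $d_{m,j}=1$ for $m\in\{A_j,Z_j\}$ and $d_{m,j}=1+r/\theta$ otherwise. Slot $t$ has a single request, from user $t\bmod J$ for service 2. With $c_k=B_m=1$, the bandwidth constraints always hold. By (2a), both services must be stored in every slot. The schedules in Steps 1 and 2 use the routing $y_{m,n,k}=x_{m,k}$.

**Step 1: The offline cost.** Store service 2 at $A_t$ in slot $t$. Cut the horizon into blocks of $r$ slots, the last possibly shorter. In each block some $A_j$ is unused, and we store service 1 there. This integral schedule shows that

$$Cost^{opt}\le3T+\zeta T+r\lceil T/r\rceil\le6T\le12\nu r.\tag{9}$$

**Step 2: An upper bound on $\hat C(x)$.** Fix a version $x=x^{(\pi)}$ and let $j\equiv\pi-1$. Let $u$ keep service 1 at $A_j$ throughout. In slot $t$ it stores service 2 at $A_t$, except that for $t\equiv j$ it moves a fraction $\theta$ to $Z_j$. This is feasible, and $\sum_th_t(u)=3T+\nu\kappa$.

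Service 1 is charged $r$ once. The entries $(A_i,2)$ are charged at most $\zeta T=\nu\kappa$ in total.

Each of the $\nu$ placements at $Z_j$ is charged $r\kappa$. Unless $t=T$, the next slot is a boundary and refunds $r\kappa g(p)$, where $p=x_{Z_j,2}(t)\le\theta$ by the capacity of $Z_j$. Since

$$1-g(p)=\frac1\eta\ln\Big(1+\frac p\delta\Big)\le\frac\theta{\eta\delta}=\frac1r,$$

the net charge is at most $\kappa$. Lemma 1 gives

$$\hat C(x)\le\hat C(u)\le3T+3\nu\kappa+r+r\kappa.\tag{10}$$

**Step 3: A lower bound on $\hat C(x)$.** Put $o_t=x_{A_t,1}(t)$ and $z_t=x_{Z_t,2}(t)/\theta$. By the capacity of $A_t$, the SBSs $A_t$ and $Z_t$ together serve at most $1-\theta o_t+\theta z_t$ of the request. The rest pays the higher routing price, so

$$h_t(x)\ge3+r(o_t-z_t)+r\sum_ix_{Z_i,1}(t).\tag{11}$$

Call an episode *full* if it has $J$ slots and ends before $T$. There are $\nu-1$ full episodes. Group the charges of entry $(A_i,1)$ by episodes as in (4), and let $p$ be the entry's last value in an episode.

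- A full episode contains one slot $t\equiv i$. From there the entry moves from $o_t$ to $p$, so the group is at least $r(p-o_t)-rg(p)p$.
- Any other episode is the last, which has no refund, or the first, which pays at least $rp$ to rise from zero. Its group is nonnegative.

All other entries have nonnegative total charge by Lemma 4. Add these bounds to (11), summed over $t$. The terms $-ro_t$ cancel, and the last term of (11) supplies the entries $(Z_i,1)$ in the following sum:

$$\hat C(x)\ge3T-r\sum_tz_t+r\sum_{[s,e]\text{ full}}\ \sum_m\big(1-g(x_{m,1}(e))\big)\,x_{m,1}(e).$$

Let $S=\sum_mx_{m,1}(e)\ge1$. By (7), the Cauchy–Schwarz inequality and $M\delta\le\varepsilon$, each inner sum is at least

$$\frac1\eta\sum_m\frac{x_{m,1}(e)^2}{x_{m,1}(e)+\delta}\ge\frac{S^2}{\eta(S+M\delta)}\ge\mu.$$

Hence

$$\hat C(x)\ge3T-r\sum_tz_t+(\nu-1)r\mu.\tag{12}$$

**Step 4: The true cost.** For large $\nu$, (10) and (12) give

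$$\sum_tz_t\ge\frac{\nu\mu}2-\mu-1-\kappa\ge\frac{\nu\mu}4.$$

This holds for every version, and therefore for their average. Apply the entrywise form of Lemma 2 to $x^{ORA}$, at entry $(Z_t,2)$ and slot $t$, for each $t$. Intervals belonging to the same entry are disjoint because $w=r<J$. Thus

$$C^{ORA}\ge\frac{r\kappa}\theta\sum_tx^{ORA}_{Z_t,2}(t)\ge\frac{r\kappa\nu\mu}4=\frac{\nu r^2\mu^2}{24}.$$

Together with (9), this gives $C^{ORA}/Cost^{opt}\ge r\mu^2/288$. ∎
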